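# Modality, Runs and Percolation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The run method of Davies and Kovac controls the number of local extremes of a regression function on an interval without averaging the data, but its known rate of convergence is logarithmic. We analyse its analogue for images, in which a run is a connected set of pixels and runs of fewer than $\rho$ pixels are removed. This is the area filter of mathematical morphology. We work on a periodic grid of $n$ pixels with six neighbours each. The errors are independent with median zero, and their densities are uniformly bounded above, and bounded below near zero.

For an arbitrary signal we enclose the filtered data between filtered versions of the signal. For a $C^2$ signal with non-degenerate critical points and $\rho=n^a$ we obtain two exact exponents. If $4/7<a<1$, the error is $n^{-3/14+o(1)}$ at all but a vanishing proportion of the pixels. This is slower than the minimax rate, but no levelling of the data has a smaller error exponent in the supremum norm. The number and location of the local extremes are estimated consistently if $8/11<a<1$, whereas their estimated number diverges if $0<a<8/11$. For $101/106<a<1$ the method also gives an asymptotically honest lower bound for the number of peaks of a slightly eroded signal, provided only that the level curves have bounded length.

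Section 1 describes the problem. Section 2 treats bounds and rates, and Section 3 treats modality. A conclusion follows in Section 4 and the proofs in Section 5.

## 1 Introduction

### 1.1 Runs in one and two dimensions

Davies and Kovac (1999) ask for a function with few local extremes whose residuals resemble noise. Their run method limits the length of the longest run of residuals of one sign. It needs no moments, scale estimate or bandwidth, and it estimates the modality consistently. Its weakness is the rate $\log\log n/\log n$.

We show that the slow rate disappears in the plane. The following heuristic explains why.

On a line the longest run of fair signs has length about $\log_2 n$. A bias $\delta$ multiplies the probability of such a run by $(1+2\delta)^{\log_2 n}$, so a bias much smaller than $1/\log n$ goes unnoticed. On a grid with six neighbours, fair signs form *critical* percolation, and a bias $\delta$ changes the connectivity completely beyond the distance $\delta^{-4/3}$. The runs in a window of side $r$ therefore resolve differences of order $r^{-3/4}$.

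On an $N\times N$ grid a smooth signal varies by about $r/N$ across such a window. The two quantities balance at $r=N^{4/7}$, where the error is $N^{-3/7}=n^{-3/14}$. Near an extreme point the signal varies by only $(r/N)^2$, and the balance occurs at $r=N^{8/11}$. This suggests that noise can create false extremes covering up to $n^{8/11}$ pixels. We prove that both exponents are correct.

### 1.2 Test beds

Let $n=N^2$ and $V=(\mathbb Z/N\mathbb Z)^2$. The neighbours of a site $x$ are $x\pm(1,0)$, $x\pm(0,1)$ and $x\pm(1,-1)$, so that $V$ is a triangular lattice on a torus. Distances and diameters refer to the supremum norm, and $B(x,r)$ is the set of sites within distance $r$ of $x$. The data are

$$Y(x)=\theta(x)+\varepsilon(x),\qquad x\in V. \tag{1}$$

Throughout we assume, for a fixed $\kappa\in(0,1)$:

**(N)** The $\varepsilon(x)$ are independent and have median zero. Their densities are at most $1/\kappa$ everywhere and at least $\kappa$ on $[-\kappa,\kappa]$.

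The errors need not be identically distributed, and their tails may be arbitrarily heavy.

Usually $\theta(x)=f(x/N)$ for a function $f$ on $\mathbb T=(\mathbb R/\mathbb Z)^2$. We call $f$ a *Morse function* if it is twice continuously differentiable and its Hessian is invertible at every critical point. For $z\in\mathbb T$ we write $z^*$ for a site nearest to $Nz$.

### 1.3 Previous work

The run method goes back to Davies (1995). The planar filter studied here is also known. It is built from the area opening and closing of Vincent (1993), and it is the two-dimensional LULU smoother of Anguelov and Fabris-Rotelli (2010).

Coupier, Desolneux and Ycart (2005) choose the area threshold for sparse impulse noise by a Poisson approximation. Langovoy and Wittich (2013) and Arias-Castro and Grimmett (2013) use large clusters to test for the presence of an object. Penrose (1995) uses percolation to describe the large clusters of single linkage. We know of no earlier rate of convergence for the area filter under noise of fixed size, and of no earlier determination of the area needed to recover the modality.

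Our tools come from near-critical percolation (Kesten, 1987; Smirnov and Werner, 2001; Lawler, Schramm and Werner, 2002; Nolin, 2008b). Sapoval, Rosso and Gouyet (1985) predicted the width $N^{4/7}$ of a percolation front in a linear gradient. Nolin (2008a) proved this, together with the uniqueness of the front. Lemma 5.2 below is a version of his uniqueness result for curved fronts and all levels at once, and it uses the characteristic length of Nolin (2009). Scaling arguments for non-linear profiles are given by Gastner and Oborny (2012).

## 2 The run method in the plane

### 2.1 The procedure

For $g:V\to\mathbb R$ and $1\le\rho\le n$ put

$$\gamma_\rho g(x)=\max_{D}\min_{D}g,\qquad \varphi_\rho g(x)=\min_{D}\max_{D}g,$$

where $D$ ranges over the connected sets of at least $\rho$ sites which contain $x$. These sets replace the windows in the one-dimensional run bounds. Both operators are monotone and idempotent, and $\gamma_\rho g\le g\le\varphi_\rho g$. The estimate is

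$$\hat\theta=\varphi_\rho\gamma_\rho Y. \tag{2}$$

It can be calculated in $O(n\log n)$ operations (Najman and Couprie, 2006).

The level sets of $\hat\theta$ have a simple description. At level $t$, call $x$ *black* if $Y(x)\ge t$ and *white* otherwise. A *run* is a connected component of the black sites, and it is *long* if it has at least $\rho$ sites. Let $O_t=\{\gamma_\rho Y\ge t\}$ be the union of the long runs. Then

$$\{\hat\theta<t\}\ \text{is the union of the components of } V\setminus O_t \text{ with at least } \rho \text{ sites.} \tag{3}$$

Davies and Kovac calibrate the run length by the longest run in pure noise. The largest cluster of fair signs in a square has $n^{91/96+o(1)}$ sites (Borgs et al., 2001, together with (P3) below). This choice of $\rho$ is covered by the first assertion of Theorem 2.2(a) and by Theorem 3.1(a).

### 2.2 Bounds for an arbitrary signal

Fix $0<\eta\le1/10$. For an integer $r$ put $s_r=r^{-3/4+\eta}$ and

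$$l_r(x)=\min_{B(x,4r)}\theta-s_r,\qquad u_r(x)=\max_{B(x,4r)}\theta+s_r.$$

**Theorem 2.1** *Assume (N) and let $n\ge n_0(\kappa,\eta)$. There is an event of probability at least $1-1/n$, depending only on the errors, on which*

$$\varphi_\rho\gamma_{\rho'}\,l_r\ \le\ \hat\theta\ \le\ \varphi_\rho\gamma_\rho\,u_r,\qquad \rho'=\rho\,r^{5/48+3\eta}, \tag{4}$$

*for every signal $\theta$, every $\rho$ and every integer $r\ge(\log n)^{8/\eta}$ with $25r^2\le\rho$ and $\rho'\le n$.*

Thus the noise acts like a horizontal displacement of order $r$ and a vertical one of about $r^{-3/4}$, together with a change of the area threshold in the lower bound. The radius $r$ does not occur in the procedure, so the best admissible $r$ may be used at each site. The signal may even depend on the errors, which allows blocks of outliers to be regarded as part of it.

Two consequences follow on taking $r=\lceil(\log n)^{8/\eta}\rceil$ and $\rho=n^{a+o(1)}$ with $0<a<1$.

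- For every continuous $f$ we have $\max_V|\hat\theta-\theta|\to0$ in probability. It suffices to use boxes for the sets $D$.
- If $f$ is constant on each side of a smooth simple closed curve, the convergence is uniform outside a band of polylogarithmic width, measured in sites, around the curve.

### 2.3 Behaviour on fixed function test beds

**Theorem 2.2** *Assume (N). Let $f$ be a Morse function, let $\rho=n^{a+o(1)}$ with $4/7<a<1$, and let $\eta>0$.*

*(a) If $K\subset\mathbb T$ is closed and contains no local extreme point of $f$, then*

$$\mathbf P\Big(\max_{x/N\in K}|\hat\theta(x)-\theta(x)|\le n^{-3/14+\eta}\Big)\to1 .$$

*If $a\le127/168$, the same holds with $K=\mathbb T$.*

*(b) The proportion of sites at which $|\hat\theta-\theta|\le n^{-3/14-\eta}$ tends to zero in probability.*

Within the stated range, the rate away from the extremes does not depend on $\rho$. The taut string adapts in a similar way in one dimension.

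Other ways of cutting off peaks and filling pits cannot improve the uniform rate. Following Meyer (2004), call $g$ a *levelling* of $Y$ if, for neighbours $x$ and $x'$,

$$g(x)>g(x')\quad\text{implies}\quad Y(x)\ge g(x)\ \text{ and }\ g(x')\ge Y(x').$$

The estimate $\hat\theta$ is a levelling. Indeed, if $\hat\theta(x)\ge t>\hat\theta(x')$, then by (3) $x$ is black and $x'$ is white at level $t$.

**Theorem 2.3** *Assume (N), let $f$ be a Morse function and let $\eta>0$. With probability tending to one, every levelling $g$ of $Y$ satisfies $\max_V|g-\theta|\ge n^{-3/14-\eta}$.*

This includes levellings chosen with knowledge of $f$.

## 3 Modality

### 3.1 The critical run length

A local maximum of a function $g$ on $V$ is a component of a set $\{g\ge t\}$ on which $g=t$. Local minima are defined analogously.

**Theorem 3.1** *Assume (N). Let $f$ be a Morse function and $\rho=n^{a+o(1)}$.*

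*(a) If $8/11<a<1$, then with probability tending to one $\hat\theta$ has exactly as many local maxima, and as many local minima, as $f$. Each contains the site $z^*$ of the corresponding extreme point $z$ of $f$, and their diameters are $o_{\mathbf P}(N)$.*

*(b) If $0<a<8/11$, the number of local minima of $\hat\theta$ tends to infinity in probability.*

Part (a) counts every local extreme, however shallow. Since $8/11<3/4<127/168$, the choice $\rho=n^{3/4}$ gives both the correct modality and the uniform rate $n^{-3/14+o(1)}$.

### 3.2 A lower bound without smoothness

In one dimension the run method bounds the modality from below, however weak the signal may be. In the plane a narrow ridge may join two peaks, so we count peaks after eroding the signal.

Put $f_h(y)=\inf\{f(y'):|y'-y|\le h\}$. Let $k(f,h)$ be the largest number of disjoint sets each of which is a path component of some $\{f_h\ge t\}$. For example, $k(f,h)=1$ if every upper level set of $f$ is either $\mathbb T$ or a convex subset of $(0,1)^2$.

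Let $\mathcal F_\Lambda$ consist of the functions $f$ such that, for all $t$ and all $h>0$, the points within distance $h$ of both $\{f\ge t\}$ and $\{f<t\}$ cover an area of at most $\Lambda h$. This bounds the length of the level curves. It permits jumps and plateaux.

**Theorem 3.2** *Assume (N), fix $\Lambda$ and let $\rho=n^{a+o(1)}$ with $101/106<a<1$. With probability tending to one, simultaneously for all $f\in\mathcal F_\Lambda$, the estimate $\hat\theta$ has at most $k(f,n^{-5/106})$ local maxima.*

A bound for the minima is obtained by applying the procedure to $-Y$.

## 4 Conclusion

In the plane the run method retains its simplicity and its control of modality, and it converges at a polynomial rate. It is not minimax. Up to logarithms, the optimal rates are $n^{-1/4}$ for Lipschitz functions and $n^{-1/3}$ for twice differentiable ones (Stone, 1982). Theorem 2.3 shows that all levellings share this loss in the supremum norm.

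The results are asymptotic and are proved for the periodic grid with six neighbours. We have not treated other grids, higher dimensions or the case $a=8/11$. A limit law for the error is also left open. The scaling limit of Garban, Pete and Schramm (2018) is a natural starting point for it.

## 5 Proofs

### 5.1 Facts from percolation

The letters $c$ and $C$ denote positive constants which do not depend on $n$.

Colour the sites independently black or white. A *crossing* of an axis-parallel rectangle is a path in it which joins two prescribed opposite sides. By planarity a horizontal and a vertical crossing share a site, and a path from the inside to the outside of a circuit meets the circuit.

For increasing events we use the Harris inequality $\mathbf P(E\cap F)\ge\mathbf P(E)\mathbf P(F)$ and the BK inequality $\mathbf P(E\circ F)\le\mathbf P(E)\mathbf P(F)$, where $\circ$ denotes disjoint occurrence (Grimmett, 1999). Neither requires equal site probabilities.

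There is a non-increasing function $L$ on an interval $(0,\delta_0]$, the correlation length, with the following properties. The colours may be interchanged.

**(P1)** $L(\delta)=\delta^{-4/3+o(1)}$ as $\delta\to0$, and
$$c(\delta'/\delta)^{1/2}\le L(\delta)/L(\delta')\le C(\delta'/\delta)^{C}\qquad(\delta\le\delta'\le\delta_0).$$

**(P2)** Fix $A\ge1$ and consider a rectangle with sides between $m/A$ and $Am$.

- If every site is black with probability at least $\frac12+\delta$, a black crossing exists with probability at least $1-Ce^{-cm/L(\delta)}$.
- If every site is black with probability at least $\frac12-\delta$ and $m\le AL(\delta)$, a black crossing exists with probability at least $c$.

**(P3)** If the site probability is $\frac12$, the probability $\pi(m)$ of a black path from a given site to distance $m$ is $m^{-5/48+o(1)}$. If the site probabilities are at most $\frac12+\delta$ and $m\ge L(\delta)$, this probability is at most $\delta^{5/36+o(1)}$.

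For equal probabilities these facts are in Nolin (2008b), and the versions stated follow by monotonicity. The displayed inequalities in (P1) follow from two results given there. One is Kesten's relation $\delta L(\delta)^2\pi_4(L(\delta))\asymp1$, where $\pi_4$ is the four-arm probability. The other is $c(m/m')^{2-c}\le\pi_4(m')/\pi_4(m)\le1$ for $m\le m'$.

### 5.2 Proof of Theorem 2.1

**Lemma 5.1** *Let the sites of $B(0,4r)$ be black independently with probabilities at least $\frac12+\kappa s_r$. For large $r$, with probability at least $1-\exp(-r^{\eta/4})$, there is a connected black set $\Gamma\subset B(0,4r)$ which*

- *contains a circuit in $B(0,2r)$ surrounding $B(0,r)$,*
- *contains a site outside $B(0,2r+1)$, and*
- *has at least $r^{91/48-2\eta}$ sites in $B(0,r/2)$.*

*Proof.* Put $m=\lfloor r^{1-\eta}\rfloor$, so that $m/L(\kappa s_r)=r^{\eta/3+o(1)}$. Consider the rectangles in $B(0,4r)$ with corners in $m\mathbb Z^2$ and sides $m$ or $2m$. By (P2) they all have black crossings in both directions, except with probability $\exp(-r^{\eta/3+o(1)})$.

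These crossings join up to a connected grid, which runs along each horizontal and vertical strip of width $m$ across $B(0,3r)$. Let $\Gamma$ be its black component in $B(0,4r)$. It has the first two properties. The grid surrounds each $x\in B(0,r/2)$ by a circuit in $B(x,2m)$. Hence $x\in\Gamma$ whenever a black path leads from $x$ to distance $3m$.

Let $X$ count the sites with such a path in a square of side $m$. By monotonicity we may take the site probability to be $\frac12$. By (P3) and independence in disjoint boxes,

$$\mathbf EX=m^{91/48+o(1)},\qquad \mathbf EX^2\le\sum_{x,x'}\pi\big(\lfloor|x-x'|/3\rfloor\big)^2=m^{91/24+o(1)}.$$

The Paley–Zygmund inequality gives $X\ge\mathbf EX/2\ge r^{91/48-2\eta}$ with probability at least $m^{-o(1)}$. The box $B(0,r/2)$ contains $cr^{2\eta}$ such squares at mutual distances exceeding $6m$. Their counts are independent, so all of them fail with probability at most $\exp(-r^{2\eta-o(1)})$. □

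Apply the lemma to the sets $\{\varepsilon\ge-s_r\}$ and $\{\varepsilon\le s_r\}$, around every site and for all integers $(\log n)^{8/\eta}\le r\le N/25$. Let $G$ be the event that all the resulting connected sets exist. Then

$$\mathbf P(G)\ge1-2nNe^{-(\log n)^2}\ge1-1/n.$$

Write $\Gamma_r(x)$ for the set of the first kind around $x$. We have $Y\ge l_r(x)$ on it, and $Y\le u_r(x)$ on the set of the second kind. On $G$ the following hold at every level $t$.

**(G1)** If $u_r(x)<t$, a run containing $x$ lies in $B(x,2r)$. In particular $x\notin O_t$ if $25r^2\le\rho$.

**(G2)** If $l_r(x)\ge t$, a run which meets $B(x,r)$ and leaves $B(x,2r)$ contains $\Gamma_r(x)$.

**(G3)** If $l_r\ge t$ on a connected set $D$, the sets $\Gamma_r(x)$, $x\in D$, lie in a single run. It has at least $|D|r^{-5/48-3\eta}$ sites.

**(G4)** If $25r^2\le\rho$ and $\Gamma_r(x)\subset O_t$, then $x$ and $\Gamma_r(x)$ lie in one component of $\{\hat\theta\ge t\}$.

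The circuits give (G1) and (G2). They also give (G4) by (3), since a circuit in $B(x,2r)$ encloses fewer than $\rho$ sites.

For (G3), let $x'$ be a neighbour of $x$. Then $\Gamma_r(x)$ joins $B(x',r)$ to the outside of $B(x',2r)$, and so it meets $\Gamma_r(x')$. This gives a single run. Moreover, $D$ contains at least $|D|/(2r+1)^2$ sites at mutual distances exceeding $r$. Each contributes $r^{91/48-2\eta}$ different sites to the run.

We now prove (4). By (G1) we have $\gamma_\rho Y\le u_r$. Applying $\varphi_\rho\gamma_\rho$ gives the upper bound. If $\gamma_{\rho'}l_r(x)\ge t$, then (G3) gives $\Gamma_r(x)\subset O_t$, and (G4) gives $\hat\theta(x)\ge t$. Thus $\hat\theta\ge\gamma_{\rho'}l_r$, and applying $\varphi_\rho$ gives the lower bound. □

### 5.3 Proofs of Theorems 2.2 and 2.3

We may assume $\eta\le1/10$. Let $M$ bound the norm of the Hessian of $f$. For a path-connected $U\subset\mathbb T$ let $[U]$ be the set of sites within distance 1 of $NU$. It is connected, and if $U$ is open it has at least $n\cdot\mathrm{area}(U)$ sites.

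*Proof of Theorem 2.2(a).* Work on $G$ and put $r=\lfloor N^{4/7}\rfloor$. Given a site $x$ and $\delta>0$, let $U$ be the component of $\{f>\theta(x)-\delta\}$ containing $x/N$. The maximum of $f$ over $U$ is attained at a local maximum $z$. On $[U]$ we have

$$l_r\ge t:=\theta(x)-\delta-Cr/N-s_r,\qquad Cr/N+s_r=O(n^{-3/14+2\eta/7}).$$

Suppose first that $a\le127/168$. Take

$$\delta=M\rho'/n=n^{a-1+5/168+6\eta/7+o(1)}\le n^{-3/14+6\eta/7+o(1)}.$$

Then $U$ contains the disc of radius $\sqrt{\delta/M}$ about $z$, so $[U]$ has at least $\rho'$ sites. Theorem 2.1 gives $\hat\theta(x)\ge t$.

Now let $a<1$ be arbitrary, let $x/N\in K$ and take $\delta=1/N$. The local maxima are strict and lie outside $K$. Hence there is a $c_K>0$ such that, for each of them, its component in $\{f>f(z)-c_K\}$ misses $K$. Since $U$ meets $K$, it follows that $t<f(z)-c_K$.

By (G3), one run contains both $\Gamma_r(x)$ and $\Gamma_r(z^*)$. Put $r_0=\lceil(\log n)^{8/\eta}\rceil$. We have $l_{r_0}\ge t$ on a box of $cn$ sites about $z^*$, and this box contains $\Gamma_r(z^*)$. By (G2) and (G3) at the scale $r_0$, the run has $n^{1-o(1)}$ sites and is long. Now (G4) gives $\hat\theta(x)\ge t$.

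For the upper bounds use $\hat\theta\le\varphi_\rho u_r$, which follows from (G1). Take for $U$ the component of $\{f<\theta(x)+\delta\}$ containing $x/N$. In both cases the argument above, applied to $-f$, shows that $[U]$ has at least $\rho$ sites. Hence $\hat\theta(x)\le\theta(x)+\delta+Cr/N+s_r$. □

For the two lower bounds put

$$r_1=\lfloor N^{4/7-\eta}\rfloor,\qquad r_2=\lfloor N^{4/7-\eta/2}\rfloor,\qquad\Delta=N^{-3/7+\eta/4}.$$

By (P1), $L(3\Delta/\kappa)=N^{4/7-\eta/3+o(1)}\ge r_2$. There are $c\log N$ disjoint dyadic annuli about $x$ with radii between $r_1$ and $r_2$. By (P2) and the Harris inequality, each contains a circuit on which $\varepsilon<-3\Delta$ with probability at least $c$. Consequently, uniformly in $x$, with probability tending to one,

$$\text{a circuit in }B(x,r_2)\text{ on which }\varepsilon<-3\Delta\text{ surrounds }B(x,r_1). \tag{5}$$

*Proof of Theorem 2.2(b).* Let $x/N$ stay a fixed distance away from the critical points. We have $|\theta-\theta(x)|\le\Delta$ on $B(x,r_2)$, so the circuit in (5) is white at every level $t\ge\theta(x)-2\Delta$. It encloses fewer than $\rho$ sites and hence no long run.

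At each such level, therefore, $B(x,r_1)$ lies in one component of $V\setminus O_t$. By (3), $\hat\theta<t$ holds at all of its sites or at none. Part (a) gives $\hat\theta\ge\theta(x)-2\Delta$ on this box with probability tending to one. It follows that $\hat\theta$ is constant on $B(x,r_1)$.

One partial derivative of $f$ is bounded away from zero there. So the proportion of sites of the box at which $\theta$ is within $n^{-3/14-\eta}$ of this constant is $O(N^{-\eta})$. Take expectations, average over $x$, and let the excluded neighbourhoods of the critical points shrink. □

*Proof of Theorem 2.3.* Let $x=y^*$ for a fixed $y$ with $\nabla f(y)\ne0$, and assume (5). Let $g$ be a levelling with $\max|g-\theta|\le\Delta$; otherwise there is nothing to prove. Then $Y<g$ on the circuit, so no site of the circuit has a neighbour with a smaller value of $g$. Thus $g$ is constant on the circuit. But $\theta$ varies along it by at least $cr_1/N$, which exceeds $2n^{-3/14-\eta}$ for large $n$. □

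### 5.4 Proof of Theorem 3.1(a)

Choose $8/11<b<a$, and put $r=\lfloor N^b\rfloor$ and $w=r/N$. Since $b>8/11$, we can choose $\eta$ so small that $s_r\le w^2$ for large $n$. Put

$$\mu(x)=6w\|\nabla f(x/N)\|+(36M+2)w^2,$$

where $\|\cdot\|$ is the Euclidean norm. At level $t$ call $x$ *high* if $\theta(x)>t+\mu(x)$ and *low* if $\theta(x)<t-\mu(x)$. Taylor's formula gives $l_r(x)>t$ at high sites and $u_r(x)<t$ at low sites.

The main difficulty is that a large cluster might follow a level curve of $f$ without ever reaching a high site. The next lemma excludes this.

**Lemma 5.2** *With probability tending to one, at every level, each black component of diameter at least $\sqrt\rho/2$ contains a high site, and each such white component contains a low site.*

*Proof.* By symmetry we consider only black components.

*Step 1: reduction to a rectangle.* By (N), with probability tending to one no two observations are within $n^{-3}$ of each other. The colouring at any level $t$ then equals that at some $t'\in n^{-3}\mathbb Z$ with $|t-t'|\le n^{-3}$. Assume this and $G$.

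Suppose a run of diameter at least $\sqrt\rho/2$ has no high site. By (G1) it has no low site, so $|\theta-t|\le\mu$ on it. In particular $t$ lies in a fixed bounded interval.

The run contains a site $x_0$ at distance at least $\sqrt\rho/8$ from $Nz$ for every critical point $z$. There $\|\nabla f\|\ge c\sqrt\rho/N$, which is of larger order than $w$. Put $\psi(y)=f(y/N)-t'$ and move the origin to $x_0$. The lattice is invariant under $y\mapsto-y$ and under exchange of the coordinates. We may therefore assume that on $[-50r,50r]^2$

$$g\le\partial_2\psi\le2g,\qquad|\partial_1\psi|\le2g,\qquad\mu+n^{-3}\le18gr,$$

where $g$ depends only on $x_0$ and $n$, and $N^{a-2+o(1)}\le g\le C/N$.

Since $|\psi(0)|\le18gr$, the zero set of $\psi$ in this square is, over $|y_1|\le r$, the graph of a 2-Lipschitz function $\zeta$ with $|\zeta|\le20r$. Consider the rectangle

$$S=[-r,r]\times[-40r,40r].$$

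Its top side consists of high sites. The sites of the run in $S$ satisfy $|y_2|\le38r$. The run therefore contains a path in $S$ from the origin to the left or right side, and this path is not joined to the top side by a black path.

There are $O(n^4)$ pairs $(x_0,t')$. It suffices to show that, for each fixed pair as above, such a path exists with probability at most $2\exp(-N^c)$.

*Step 2: barriers.* Let $\xi$ be the least integer with $L(\kappa g\xi)\le\xi$. By (P1),

$$L(g\xi)\asymp\xi,\qquad \xi=g^{-4/7+o(1)}\le N^{8/11}.$$

Each half of $S$, left and right, contains at least $cN^{b-8/11}$ disjoint columns of width $\xi$ and full height.

Fix a column, and measure heights from the integer part of $\zeta$ at its left side. Let $Q_i$ be the square in it between the heights $i\xi$ and $(i+1)\xi$. The outermost squares may project beyond $S$. We have $|\psi|\le Cg\xi(|i|+1)$ on $Q_i$. For $|i|\ge8$, on $Q_{i-1}\cup Q_i\cup Q_{i+1}$ the function $\psi$ has the sign of $i$ and $|\psi|\ge cg\xi|i|$.

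Thus black is favoured for $i\ge8$ and white for $i\le-8$. By (N), (P1) and (P2), a crossing in the favoured colour of a rectangle made from these three squares fails with probability at most

$$C\exp(-c|i|^{1/2}). \tag{6}$$

For a constant integer $I$ define two increasing events:

- $E$: a black path in the column joins its top to the height $-I\xi$;
- $F$: a black path in the column joins its left and right sides and contains a site below the height $-I\xi$.

A path as in $F$ visits some $Q_i$ with $i<-I$. It either crosses $Q_{i-1}\cup Q_i\cup Q_{i+1}$ horizontally, or it crosses one of $Q_{i\pm1}$ vertically. Each possibility excludes a white crossing. By (6) we can fix $I$ so that $\mathbf P(F)\le\frac12$.

The event $E$ occurs if, from $i=-I$ up to the top, every $Q_i$ has a horizontal black crossing and every $Q_i\cup Q_{i+1}$ has a vertical one. Beyond a constant index, (6) shows that all these crossings exist with probability at least $\frac12$. The others are bounded in number, and each has probability at least $c$ by (P1) and (P2). The Harris inequality gives $\mathbf P(E)\ge c$.

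Call the column a *barrier* if $E$ occurs but $E\circ F$ does not. By the BK inequality this has probability at least $\mathbf P(E)(1-\mathbf P(F))\ge c/2$.

In a barrier every horizontal black crossing meets the path given by $E$. If the crossing stays at or above the height $-I\xi$, this follows from planarity. Otherwise it follows from the failure of $E\circ F$. So every black path crossing a barrier is joined to the top of $S$.

The columns are independent. Both halves of $S$ therefore contain a barrier, except with probability $2\exp(-cN^{b-8/11})$. This is the bound required in Step 1. □

From now on assume $G$ and the conclusion of Lemma 5.2.

*From high sites to maxima.* Let $x$ be high. By the stable manifold theorem, there are points $y_0$ arbitrarily near $x/N$ whose ascending gradient trajectory converges to a local maximum $z$. Let $U$ be such a trajectory together with $z$.

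Along it, the derivative of $\|\nabla f\|^2$ is at most $2M$ times that of $f$. For $y\in U$ and $d=f(y)-f(y_0)$ this gives

$$6w\|\nabla f(y)\|\le6w\|\nabla f(y_0)\|+6w\sqrt{2Md}\le6w\|\nabla f(y_0)\|+d+18Mw^2.$$

For a site $x'$ within distance 1 of $Ny$, Taylor's formula now yields

$$\begin{aligned}l_r(x')&\ge f(y)-6w\|\nabla f(y)\|-(18M+1)w^2\\&\ge f(y_0)-6w\|\nabla f(y_0)\|-(36M+1)w^2>t,\end{aligned}$$

provided $y_0$ is near enough to $x/N$. Hence $l_r>t$ on the connected set $[U]$, which contains $x$ and $z^*$. In the same way, a low site is joined within $\{u_r<t\}$ to the site $z^*$ of a local minimum.

*The maxima of $\hat\theta$.* By (3), each component of $\{\hat\theta\ge t\}$ contains a long run. This run contains a high site. By (G2) and (G3) it contains $\Gamma_r(z^*)$ for a local maximum $z$, and by (G4) the component contains $z^*$. The local maxima of $\hat\theta$ are disjoint components of this kind, so there are at most as many of them as $f$ has.

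*The minima of $\hat\theta$.* Let $H$ be a component of $\{\hat\theta<t\}$. We show that it contains $z^*$ for a local minimum $z$. This is clear if $O_t$ is empty, since then $H=V$. Otherwise a white site of $H$ is adjacent to a long run $R$.

Lift the colouring to the plane and draw the sites as hexagons. Follow the interface between black and white through the edge separating these two sites. It is a simple curve, either closed or unbounded. The hexagons along one side form a connected black set over $R$, and those along the other form a connected white set over $H$.

The lifts of $R$ and $H$ containing these sets cannot cross the curve. If the curve is closed, it therefore encloses one of them, and so it encloses at least $\rho$ sites. In either case $H$ contains a white component of diameter at least $\sqrt\rho/2$, and hence a low site. The set in $\{u_r<t\}$ joining this site to $z^*$ misses $O_t$ by (G1). Thus $z^*\in H$, and $\hat\theta$ has at most as many local minima as $f$.

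Finally, $\max|\hat\theta-\theta|\to0$ in probability by Section 2.2. So with probability tending to one, any fixed small disc about an extreme point of $f$ contains a local extreme of $\hat\theta$ of the same type. Together with the two upper bounds this proves all the assertions. □

### 5.5 Proof of Theorem 3.1(b)

Put $m=\lceil\sqrt\rho\rceil$. By (P1) there is a $\delta=N^{-3a/4+o(1)}$ with $L(\delta)\asymp m$. Let $z$ be a global minimum of $f$, and consider the level $t=f(z)-\delta$.

Every site is black with probability at least $\frac12+\kappa\delta$. Within distance $cN\sqrt\delta=N^{1-3a/8+o(1)}$ of $z^*$, this probability is at most $\frac12+2\delta/\kappa$.

Since $a<8/11$, we can choose $a<b<1-3a/8$. Put $r=\lfloor N^b\rfloor$ and take $\eta$ so small that $s_r\le\delta$. Then $l_r\ge t$ everywhere. On $G$, by (G3), all the sets $\Gamma_r(x)$ lie in one run, which has at least $nr^{-5/48-3\eta}\ge\rho$ sites.

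The above neighbourhood of $z^*$ contains a diverging number of disjoint boxes $B(x_j,4r)$. In each consider two events:

1. Every run meeting $B(x_j,m)$ has diameter less than $m/2$.
2. A black circuit in $B(x_j,4m)$ surrounds $B(x_j,2m)$ and is joined, outside $B(x_j,2m)$, by a black path to distance $3r$ from $x_j$.

The first event is implied by a bounded number of white crossings at a scale comparable to $L(2\delta/\kappa)$. The second is implied by a bounded number of black crossings at each scale $2^im$ up to $r$. Each of these has probability at least $\max(c,1-Ce^{-c2^i})$. By (P2) and the Harris inequality, both events have probability at least $c$.

The two events depend on disjoint sets of sites, and different boxes are independent. The number of $j$ for which both occur therefore tends to infinity in probability.

For such a $j$, the circuit belongs to the long run by (G2), while $B(x_j,m)$ misses $O_t$ and has at least $\rho$ sites. By (3) the circuit encloses a component of $\{\hat\theta<t\}$, and hence a local minimum of $\hat\theta$. Different $j$ give different minima. □

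### 5.6 Proof of Theorem 3.2

Put $h=n^{-5/106}$ and $r=\lfloor Nh/5\rfloor$, and take $\eta<a-101/106$. For large $n$ we have $25r^2\le\rho$. Work on $G$. At level $t$ call a site $x$ *deep* if $f_h(x/N)\ge t+s_r$.

We claim that every long run contains a deep site. A site $x$ of a long run which is not deep is of one of two kinds.

1. The point $x/N$ is within $h$ of both $\{f<t+s_r\}$ and $\{f\ge t+s_r\}$. There are at most $2\Lambda hn=o(\rho)$ such sites.
2. We have $\theta<t+s_r$ on $B(x,4r)$. Then a path on which $\varepsilon>-s_r$ leads from $x$ to distance $r$.

The number $Z$ of sites which have a path as in the second case depends on neither $t$ nor $f$. By (P1) and (P3),

$$\mathbf EZ\le n\,s_r^{5/36+o(1)}\le n^{101/106+\eta}=o(\rho).$$

Thus $Z<\rho/2$ with probability tending to one, and the claim then holds for all $t$ and all $f\in\mathcal F_\Lambda$.

Given a long run, choose a deep site $x$ in it. Let $U$ be the path component of $\{f_h\ge t+s_r\}$ containing $x/N$. Since $4r+1\le Nh$, we have $l_r\ge t$ on $[U]$. By (G2) and (G3) the run contains $\Gamma_r(x')$ for every $x'\in[U]$.

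Disjoint long runs, even at different levels, therefore give disjoint sets $U$. Distinct local maxima of $\hat\theta$ contain disjoint long runs, so their number is at most $k(f,h)$. □
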